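# Biased measures with external fields raise the decimation threshold of random hypergraph bicoloring to order $2^k\ln k/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Propagation guided decimation builds a solution of a random Constraint Satisfaction Problem by drawing the variables one at a time from their estimated marginals. Its decimation threshold is the smallest density of constraints at which fixing some fraction of the variables leaves long-range point-to-set correlations on the limiting tree. Budzynski, Ricci-Tersenghi and Semerjian asked whether a bias among the solutions helps this algorithm. We determine the order of the possible threshold for the bicoloring of $k$-uniform hypergraphs at large $k$. For every bias in their spin-flip symmetric family, including the uniform measure, the threshold is $O(2^k/k)$. We then let external fields and hyperedge weights depend on independent vertex labels, keeping a trivial Belief Propagation fixed point, and construct a bias whose threshold is at least $c\,2^k\ln k/k$. This order is optimal among such biases with zero mean magnetization. Below the threshold the algorithm finds a solution with probability $e^{-o(N)}$, averaged over the instance. We do not prove that this probability stays bounded away from zero.

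## I. Introduction

The hypergraph bicoloring problem asks for $N$ spins $\sigma_i=\pm1$ such that none of $\lfloor\alpha N\rfloor$ given $k$-subsets is monochromatic. With uniformly random subsets it is one of the simplest random Constraint Satisfaction Problems. For large $k$, solutions exist up to $\alpha_{\rm sat}\sim2^{k-1}\ln2$ [1]. Their uniform measure develops long-range point-to-set correlations much earlier, at the clustering threshold $\alpha_{\rm d}\sim2^{k-1}\ln k/k$ [2,3].

Belief Propagation (BP) guided decimation needs more than $\alpha<\alpha_{\rm d}$. Correlations must remain short-ranged after a fraction $\theta$ of the variables has been fixed, for every $\theta$. This criterion goes back to [4,5], and we call its threshold $\alpha_{\rm dec}$. It was evaluated heuristically for several models in [6,7]. Huang, Li and Montanari [8] proved, for pairwise models under a second moment condition, that it guarantees sampling within relative entropy $o(N)$.

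For constraints of large arity the criterion is restrictive. In $k$-SAT the predicted threshold is of order $2^k/k$ [5], and Coja-Oghlan proved that the algorithm fails beyond this order [9]. Other algorithms reach $2^k\ln k/k$ [10].

Budzynski, Ricci-Tersenghi and Semerjian [11] proposed to give unequal weights to the solutions, and found that this delays clustering for small $k$. At large $k$ the known gains are slight: the longer-range biases of [12] are predicted to change only the third term in the expansion of $\alpha_{\rm d}$. The conclusion of [11] raises the question of decimation on a biased measure, and anticipates an improvement.

We show that for decimation a bias can change the order of magnitude of the threshold. For large $k$, with absolute constants $c,C>0$, we prove the following.

1. Every bias of the form studied in [11] has $\alpha_{\rm dec}\le C\,2^k/k$ (Theorem 1).
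2. An explicit bias with random external fields has $\alpha_{\rm dec}\ge c\,2^k\ln k/k$. It still has one factor per hyperedge and gives positive weight to every solution (Theorem 2).
3. No bias of this labelled kind with zero mean magnetization has $\alpha_{\rm dec}>C\,2^k\ln k/k$ (Theorem 3).

Section II defines the biases and the threshold, and relates the latter to the algorithm. Section III derives an identity comparing two solutions of the cavity equations, which is used in opposite directions in Sections IV and V. Section VI proves the matching upper bound, and Section VII discusses what remains open.

Throughout, $L=\ln k$ and $\Gamma=\alpha k/2^{k-1}$. The positive absolute constants $c,C$ may change from line to line, and $h$ is the binary entropy in nats.

## II. Definition of the model and of the decimation threshold

### A. Biased measures

Each vertex receives an independent label $\lambda$, drawn from a law of finite support, independently of the hypergraph. The label specifies a reference spin $\tau=\pm1$ and a number $p\in(0,1)$. We set $x_i=\mathbb I[\sigma_i\ne\tau_i]$ and call $i$ *flipped* if $x_i=1$. The *prior* of $x_i$ is Bernoulli$(p_i)$, which corresponds to an external field $n_i=\ln((1-p_i)/p_i)$.

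A *bias* consists of such a label law and a weight $\omega(x_1,\dots,x_k)\ge0$ that also depends on the $k$ labels. The weight must be invariant under permutations of the labelled vertices and vanish on monochromatic configurations. It must also be *balanced*: for all labels, under the product of the priors,
$$\mathbb E[\omega\mid x_i]=1\qquad(1\le i\le k).\tag1$$
The biased measure is
$$\mu(x)\propto\prod_ip_i^{x_i}(1-p_i)^{1-x_i}\prod_a\omega(x_{\partial a}).\tag2$$
Condition (1) says that the priors form a fixed point of BP. It generalizes the trivial replica symmetric solution of [11], and is akin to the balanced weightings of [13]. We extend $\omega$ to a multi-affine function on $[0,1]^k$.

The biases of [11] will be called *symmetric*. They have a single label and $p=1/2$. Their weight equals $\omega_j$ when $j$ variables are flipped, with $\omega_j=\omega_{k-j}$, $\omega_0=0$ and mean one. A general bias is *unmagnetized* if $\mathbb E[\tau(1-2p)]=0$.

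### B. Cavity equations with pinned variables

Consider the labelled Galton–Watson hypertree in which each vertex has Poisson$(\alpha k)$ descending hyperedges. Draw the root from its prior. Draw the $k-1$ children in each hyperedge from their priors reweighted by $\omega$. Then reveal, or *pin*, each non-root variable independently with probability $\theta$.

Let $\eta_r^-$ be the probability that the root is flipped, given the labelled tree and the pinned variables of the first $r$ generations. Let $\eta_r^+$ be the same probability when all of generation $r$ is revealed as well. These form a martingale and a reversed martingale. Their limits $\eta^\pm$ satisfy $\mathbb E[\eta^+\mid\eta^-]=\eta^-$. We define
$$\alpha_{\rm dec}=\inf\{\alpha:\ \mathbb P(\eta^+\ne\eta^-)>0\text{ for some }\theta\in[0,1]\}.$$

An *input law* assigns to each label a distribution on $[0,1]$ with mean $p$. One step of BP turns it into an *output law*, determined by
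$$\mathbb E\,G\Big(\frac{1-\eta}{1-p},\frac\eta p\Big)=\mathbb E\,G(Z_0,Z_1)\tag3$$
for all continuous $G$ homogeneous of degree one. Here $(Z_0,Z_1)$ is the coordinatewise product of Poisson$(\alpha k)$ independent copies of $(z_0,z_1)$, where
$$z_j=\omega(j,\eta_2,\dots,\eta_k).$$
The labels of $2,\dots,k$ are independent, and each $\eta_l$ is drawn from the input law of its label. Since $z_j$ is affine in each $\eta_l$, this map preserves the convex order. The law of $\eta^\pm$ is the output of
$$\nu^\pm=\theta\,{\rm Bernoulli}(p)+(1-\theta)\,{\rm Law}(\eta^\pm).\tag4$$

The *evidence* $S$ will always denote the log-likelihood ratio $\ln(Z_1/Z_0)$ *conditionally on the root being flipped*. It is the sum of $\ell=\ln(z_1/z_0)$ over a Poisson process of intensity $\alpha k\,z_1\,d\mathbb P$. The corresponding posterior is $1/(1+e^{n-S})$, and $\mathbb Ee^{-S/2}\le1$.

If $\alpha<\alpha_{\rm dec}$ and $G$ is continuous and concave on $[0,1]$, then $\mathbb EG(\eta^-)$ is continuous in $\theta$. Indeed it equals both $\inf_r\mathbb EG(\eta_r^-)$ and $\sup_r\mathbb EG(\eta_r^+)$, and each term is continuous.

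### C. Consequences for finite hypergraphs

The algorithm visits the vertices in order. It draws $x_i$ from the BP marginal of its depth-$r$ neighborhood, with the earlier variables fixed. If that neighborhood is not a tree with at most $R$ vertices, or its fixed values are contradictory, it uses the prior instead. Let $\mathbb Q$ be the joint law of the uniformly random labelled hypergraph and the output.

Let $\Omega(x)$ be the average of $\omega$ over all $k$-subsets. The *planted* law $\mathbb P^*$ is defined as follows. Draw the labels, and $x$ from the priors, conditionally on $\Omega\ge1/2$; note that $\Omega\to1$ in probability. Then draw $\lfloor\alpha N\rfloor$ independent hyperedges with probabilities proportional to $\omega(x_{\partial a})$. Given the labelled hypergraph and the number of flipped vertices of each label, $x$ has exactly the law (2) conditioned on these numbers.

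**Proposition 1.** *Fix a bias and $\alpha<\alpha_{\rm dec}$.*

*(i) The planted labelled hypergraph has relative entropy $o(N)$ with respect to the uniform one.*

*(ii) For every $\varepsilon>0$ there are $r,R$ such that $D(\mathbb P^*\|\mathbb Q)\le\varepsilon N$ for large $N$. In particular the output is a proper bicoloring with $\mathbb Q$-probability at least $e^{-\varepsilon N}$.*

The argument is of a standard kind [8,14,15].

*Proof.* By (1), under $\mathbb P^*$ the neighborhoods of finitely many uniform vertices converge to independent copies of the tree above. The posterior of $x$ is proportional to $\mu(x)\,\Omega^{-\lfloor\alpha N\rfloor}\,\mathbb I[\Omega\ge1/2]$. Again by (1), with high probability changing boundedly many variables changes $\Omega$ by $o(1/N)$.

Pin a fraction $\theta$ of the other variables, and reveal all those at distance at least $r$ from the chosen vertices. By the preceding remarks the chosen variables are then asymptotically independent, with marginals $\eta_r^+$. Since $\mathbb E|\eta_r^+-\eta_r^-|\to0$, averaging over the distant variables gives:

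$(*)$ Given the labelled hypergraph and the pinned variables, the joint law of the chosen variables approaches the product of their marginals $\eta_r^-$. The convergence is in expected total variation, as $N\to\infty$ and then $r\to\infty$.

This holds at every density up to $\alpha$.

For (i), reveal the hyperedges one by one. The conditional density of the next one, relative to the uniform law, is the posterior mean of $\omega/\Omega$. It is bounded, and it tends to $1$ in probability by $(*)$ with $\theta=0$. The chain rule and dominated convergence give (i).

For (ii), continue the chain rule over the variables. Step $\lceil\theta N\rceil$ contributes the expected logarithmic loss of the algorithm's marginal minus the true conditional entropy. The latter tends to $\mathbb Eh(\eta^-)$ by $(*)$. The algorithm's marginal takes finitely many values and never excludes the planted value, so the loss is bounded. Its limit is at most $\mathbb Eh(\eta_r^-)$ plus a term that vanishes as $R\to\infty$, uniformly in $\theta$. Integrate over $\theta$, then take $r$ and $R$ large in this order. Finally $D(\mathbb P^*\|\mathbb Q)\ge-\ln\mathbb Q(\text{proper})$, because planted configurations are always proper. ∎

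## III. On the comparison of two solutions of the cavity equations

We need test functions that keep their form under a BP step. Put $g(a,b)=ab/(a+b)$. For a law of mean $p$ define
$$\Phi(u)=\mathbb E\,g\Big(e^u\frac{1-\eta}{1-p},\frac\eta p\Big),\qquad u\in\mathbb R.$$
Up to normalization this is the posterior variance under another prior, as in the $\chi^2$ description of the less-noisy order [16]. In particular $\Phi(n)=\mathbb E[\eta(1-\eta)]/p$.

For two laws in convex order, their *gap* $d(u)$ is $\Phi(u)$ for the smaller law minus $\Phi(u)$ for the larger. It satisfies
$$0\le d(u)\le\min(1,e^{u/2}),\qquad d(u+y)\le e^{2|y|}d(u).\tag5$$
The upper bound follows from $g(a,b)\le\min(b,\sqrt{ab})$. For the other two, the second derivative of $\eta\mapsto g(a(1-\eta),b\eta)$ is $-2a^2b^2/(a(1-\eta)+b\eta)^3$. It is negative, and multiplying $a$ by $e^y$ changes it by a factor at most $e^{2|y|}$.

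For a nonnegative matrix $M=(M_{ij})_{i,j\in\{0,1\}}$ and $\xi\ge0$, set
$$w_i=\xi M_{i0}+M_{i1},\quad\rho_i=\frac{M_{i1}}{w_i},\quad K_M(\xi)=w_1(\rho_1-\rho_0)^2,\quad\delta_M(\xi)=\ln\frac{w_0}{w_1}.$$
Terms containing $K_M$ are zero when $w_0w_1=0$. Write $\|M-1\|=\max_{ij}|M_{ij}-1|$.

**Lemma 1.** *Let $\nu_0,\nu_1$ be input laws, with $\nu_0\le\nu_1$ in convex order for each label. Let $d^{\rm in}$ be their gaps and $d^{\rm out}$ those of their outputs. Then*
$$d^{\rm out}_\lambda(u)=\alpha k(k-1)\int_0^1\!dt\;\mathbb E\Big[p'\,K_M(e^{u-S})\;d^{\rm in}_{\lambda'}\big(n'+\delta_M(e^{u-S})\big)\Big].\tag6$$
*Here $M_{ij}=\omega(j,i,\eta_3,\dots,\eta_k)$. Vertex 1, the root, has label $\lambda$. Vertex 2, the child, has a random label $\lambda'$, whose parameters are primed. The $\eta_l$ and the independent evidence $S$ are generated from $(1-t)\nu_0+t\nu_1$. Moreover*
$$K_M(\xi)\,e^{\delta_M(\xi)/2}\le5\,\|M-1\|\sqrt\xi.\tag7$$

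*Proof.* Take $G(a,b)=g(e^ua,b)$ in (3) and differentiate along the mixture. The derivative selects one hyperedge and one of its $k-1$ children. By the Poisson property this produces the factor $\alpha k(k-1)$ and leaves the law of the other hyperedges unchanged. By homogeneity those hyperedges contribute a weight $Z_1$ and a ratio $\xi=e^uZ_0/Z_1$.

If the selected child has posterior $\eta$, then $z_j=(1-\eta)M_{0j}+\eta M_{1j}$. The law of total variance gives
$$g(\xi z_0,z_1)=(\text{affine in }\eta)+(\rho_1-\rho_0)^2\,g\big(w_0(1-\eta),w_1\eta\big).$$
The affine part has the same mean under $\nu_0$ and $\nu_1$. The mean of the last term is $p'K_M(\xi)\,\Phi(n'+\delta_M(\xi))$. This proves (6).

For (7), note that $|\rho_1-\rho_0|=\xi|\det M|/(w_0w_1)\le1$. The left side is $\sqrt{w_0w_1}(\rho_1-\rho_0)^2$, hence at most
$$\min\Big(\sqrt{\xi|\det M|},\ \xi|\det M|/\sqrt{w_0w_1}\Big).$$
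If $\|M-1\|\ge1/2$, use the first bound and $\sqrt{|\det M|}\le3\|M-1\|$. Otherwise use the second, with $w_i\ge\sqrt\xi$ and $|\det M|\le5\|M-1\|$. ∎

## IV. Results for symmetric biases

**Theorem 1.** *For large $k$, every symmetric bias has $\alpha_{\rm dec}\le C\,2^k/k$.*

*Proof.* Suppose $\alpha<\alpha_{\rm dec}$ and $\Gamma\ge1$, and put $\varepsilon=1/100$. Let $V(\theta)=4\,\mathbb E[\eta^-(1-\eta^-)]$. The function $(1-\theta)V(\theta)$ decreases continuously from $1$ to $0$. Choose $\theta_0<\theta_1$ at which it equals $2\varepsilon/k$ and $\varepsilon/k$, and let $\nu_0\le\nu_1$ be the corresponding laws (4). Then
$$V(\theta_0)\le2V(\theta_1).\tag8$$

*The weights are nearly uniform.* At $\theta_1$, equation (3) gives
$$\frac\varepsilon k\le V(\theta_1)\le\mathbb E\sqrt{Z_0Z_1}=\exp\Big(-\frac{\alpha k}2\,\mathbb E(\sqrt{z_1}-\sqrt{z_0})^2\Big).$$
Replace each child's observation by the best guess of its value, which errs with probability at most $\varepsilon/(2k)$. Apply the same symmetric noise to the root. Both operations reduce the Hellinger distance. If $\tilde\omega$ denotes $\omega$ averaged over this noise, we obtain
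$$\sum_{j=0}^{k-1}\binom{k-1}j\big(\sqrt{\tilde\omega_{j+1}}-\sqrt{\tilde\omega_j}\big)^2\le2\ln(k/\varepsilon).$$

We have $\sum_{j=1}^{k-2}\binom{k-1}j^{-1}=O(1/k)$. By Cauchy–Schwarz, the $\sqrt{\tilde\omega_j}$ with $0<j<k$ therefore differ by $o(1)$. The two extreme ones differ from these by $O(\sqrt L)$. As $\tilde\omega$ has mean one, $\tilde\omega_j=1+o(1)$ for $0<j<k$. Combining this with $(1-\varepsilon)\omega_j\le\tilde\omega_j\le\omega_j+\varepsilon\max\omega$ yields
$$|\omega_j-1|\le2\varepsilon\qquad(0<j<k).\tag9$$

*The evidence is often of order one.* Fix $t$ in Lemma 1, and let $V_t\ge V(\theta_1)$ be the value of $4\,\mathbb E[\eta(1-\eta)]$ for the output. With $\psi(y)=1/\cosh(y/2)$ we have $V_t=\mathbb E[e^{-S/2}\psi(S)]$.

The measure $e^{-S/2}d\mathbb P$ has Fourier transform
$$\exp\Big(\alpha k\,\mathbb E\big[\sqrt{z_0z_1}\,e^{i\vartheta\ell}-1\big]\Big).$$
This is positive, because spin-flip symmetry makes the exponent real. The Fourier transform $\hat\psi$ is also positive, and $\psi^3=\frac12\psi-2\psi''$ has transform $(\frac12+2\vartheta^2)\hat\psi$. Hence $\mathbb E[e^{-S/2}\psi^3(S)]\ge V_t/2$.

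The region $\psi^2<1/4$ contributes at most $V_t/4$ to this expectation. Outside it, $|S|\le\ln14$ and the integrand is at most $2$. Therefore
$$\mathbb P(|S|\le\ln14)\ge V(\theta_1)/8.\tag{10}$$

*Conclusion.* The mean of $\sum_{l\ge3}\min(\eta_l,1-\eta_l)$ is at most $\varepsilon$. By symmetry and Markov's inequality, $\sum_{l\ge3}\eta_l\le2\varepsilon$ has probability at least $2^{1-k}$. On this event (9) gives $M_{00}\le0.03$, and the other entries lie in $[0.96,1.02]$.

For $\xi\in[1/14,14]$ it follows that $K_M(\xi)\ge c$ and $|\delta_M(\xi)|\le3$. Also $d^{\rm in}(0)=\varepsilon/(2k)$. Equations (5), (6) and (10) now give
$$\tfrac12\big(V(\theta_0)-V(\theta_1)\big)=d^{\rm out}(0)\ge c\,\Gamma\,V(\theta_1).$$
By (8), $\Gamma\le C$. ∎

## V. Results for a bias with external fields

**Theorem 2.** *For large $k$ there is an unmagnetized bias, positive on all non-monochromatic configurations, with $\alpha_{\rm dec}\ge c\,2^k\ln k/k$.*

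The construction is designed to escape (10). Under a field $n$ of order $L$, the mean posterior variance of a variable hardly reacts to the evidence until $S$ approaches $n$. Spreading $n$ over a window of width of order $L$ divides the average reaction by $L$. As decimation proceeds, the evidence of a typical variable eventually passes this window. A second parameter $v$ sets the rate at which a variable collects evidence, so that enough variables always remain below the window.

### A. Definition of the bias

Let $I$ be the set of integers in $[0.9L,0.95L]$. A label is a triple $(\tau,v,n)$, with $p=1/(1+e^n)$ and with $\tau$ uniform and independent of $(v,n)$.

- The *active* pairs have $v\in\{i/(4k):1\le i\le k\}$ and $n\in I$. Each has probability $8/(k^2|I|p)$, for a total of $O(k^{-0.05})$.
- The remaining probability goes to the *inert* pair, with $v=k^{-2}$ and $p=4/k$.

The mean magnetization is zero, and
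$$4/k\le p\le k^{-0.9},\qquad\mathbb Ep\le12/k,\qquad k\,\mathbb E[vp]=1+O(1/k).\tag{11}$$

In a hyperedge, let $A$ be the set of vertices with the majority value of $\tau$ (the value $+1$ in a tie), and let $B$ be the rest. The two monochromatic configurations are $x'=(x_A=0,x_B=1)$ and $x''=(x_A=1,x_B=0)$.

Put $Y=\sum_Av_lp_l$. If $Y\ge1/2$ set $\tilde v_l=v_l/Y$, and otherwise set $\tilde v_l=1/\sum_Ap_j$. In both cases $\tilde v_l\le1/2$, and the numbers $q_l=\tilde v_lp_l$ sum to one over $A$.

Flip one vertex of $A$ chosen with law $q$. Flip each other $l\in A$ independently with probability $(p_l-q_l)/(1-q_l)$. The resulting marginals are exactly the $p_l$. The density of this law with respect to the priors is
$$F(x_A)=\sum_{j\in A}\tilde v_jx_j\prod_{l\in A\setminus j}\frac{1-\tilde v_lx_l}{1-q_l}\ \le\ \prod_{l\in A}\frac1{1-q_l}\ \le\ 3.$$
Consequently
$$\omega^1=1+(F(x_A)-1)\prod_{l\in B}x_l\tag{12}$$
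is nonnegative, is balanced, and vanishes only at $x'$.

To exclude $x''$ as well, set $\omega=\omega^1-\omega^1(x'')\,H$. Here $H$ is the average, over pairs $\{i,j\}\subset A$, of
$$\frac{x_i-p_i}{1-p_i}\,\frac{x_j-p_j}{1-p_j}\prod_{l\in A\setminus\{i,j\}}x_l\prod_{l\in B}(1-x_l).$$
The two centered factors preserve (1), and $\omega(x'')=0$.

It remains to check positivity. Apart from $x''$, the function $H$ is positive only at points obtained from $x''$ by unflipping two vertices, where it is $o(1)$. At such points $\omega^1\ge\omega^1(x'')/2$. Indeed both values equal one if $B\ne\emptyset$. If $B=\emptyset$, then $F$ is proportional to
$$\prod_{l:x_l=1}(1-\tilde v_l)\sum_{j:x_j=1}\frac{\tilde v_j(1-q_j)}{1-\tilde v_j}.$$
Each summand lies in $[\tilde v_j,1]$ and $\sum_A\tilde v_j\ge k^{0.9}$, so removing two of them loses less than half. Thus $\omega$ is a bias, and it vanishes only at $x'$ and $x''$.

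### B. Typical hyperedges

Fix $\theta$, and assume $\gamma:=\Gamma/L\le\gamma_0$, where $\gamma_0$ is a small absolute constant. No other constant will depend on $\gamma_0$.

Write $\zeta=1-\theta$, and let $d_\lambda$ be the gap between the laws of $\eta^-$ and $\eta^+$. We apply Lemma 1 to $\nu^-\le\nu^+$, so that $d^{\rm out}=d$ and $d^{\rm in}=\zeta d$. Set
$$T=\sup_{\lambda,u}e^{-u/2}d_\lambda(u)\le1.$$
It suffices to prove $T=0$, since $d_\lambda(n)=\mathbb E(\eta^+-\eta^-)^2/p$.

All estimates below are uniform in $t$ and in the labels of vertices 1 and 2. A quantity is *negligible* if it is smaller than every fixed power of $1/k$ for large $k$.

Let $\beta=\prod_{l\in B,\,l\ge3}\eta_l$. Let $\chi$ be the probability that at least $k/3$ among independent Bernoulli$(\eta_l)$ variables, $l\ge3$, equal one. Let $M^1$ be the matrix built from $\omega^1$. Then
$$\|M^1-1\|\le2\beta,\qquad|M_{ij}-M^1_{ij}|\le3\chi.$$
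Given the reference spins, the $\eta_l$ are independent with mean $\mathbb Ep$. Summing over the majority sign and over $B$ gives
$$\mathbb E\beta\le2^{3-k}(1+12/k)^k\le C2^{-k},\qquad\mathbb E\chi\le2^k(12/k)^{k/3}.\tag{13}$$

By (7) and $\mathbb Ee^{-S/2}\le1$, an event $\mathcal E$ concerning the selected hyperedge contributes to (6) at most
$$C\,\Gamma k\zeta\;Te^{u/2}\;2^k\,\mathbb E\big[\sqrt{p'}\,\|M-1\|;\mathcal E\big].\tag{14}$$
Taking for $\mathcal E$ the whole space gives $T\le C\Gamma\sqrt k\,\zeta\,T$. Hence $T=0$ when $\zeta\le k^{-0.6}$.

From now on $\zeta>k^{-0.6}$. We put
$$s=\ln(e/\zeta)\le L,\qquad v_*=\min\Big(1,\frac1{\gamma s}\Big)\ge\frac1L,$$
$$m=\min_{\tau=\pm1}k\,\mathbb E_{\nu^+}\big[v\min(\eta,k^{-0.8})\,\big|\,\tau\big]\le2,\qquad J=2+\ln(1/m).$$
Let $Y_0=\sum v_lp_l$ and $W=\sum v_l\eta_l$, both sums being over $l\in A$ with $l\ge3$. Given the reference spins, $(Y_0,W)$ is independent of $\beta$. In particular $\mathbb E[\beta W]\le C2^{-k}$. Define
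$$\mathcal T_0=\{|Y_0-1|\le k^{-1/4},\ W\le L/100,\ \chi\le k^{-10}\beta\},\qquad\mathcal T=\mathcal T_0\cap\{W\ge m/4\}.$$
Finally, let $M^0$ be the matrix built from (12) with $F$ replaced by
$$F^0(x_A)=e\sum_{j\in A}v_jx_j\prod_{l\in A\setminus j}(1-v_lx_l).$$
Neither $\mathcal T$ nor $M^0$ depends on the fields $n,n'$ of vertices 1 and 2. This will allow us to average over these fields.

**Lemma 2.** *The quantity $2^k\,\mathbb E[\|M-1\|;\mathcal T_0^c]$ is negligible. If $m\ge k^{-0.61}$, the same holds with $\mathcal T^c$, and on $\mathcal T$*
$$k^{-0.64}\le We^{-2W}\le M^0_{ij}\le e,\qquad|M_{ij}-M_{ij}^0|\le Ck^{-1/5}\beta M^0_{ij}.\tag{15}$$

*Proof.* If $\chi>k^{-10}\beta$, then $\|M-1\|\le5k^{10}\chi$, and (13) applies. Otherwise $\|M-1\|\le3\beta$. Reference spins with $|B|>\sqrt k$ contribute at most $C\sum_{j>\sqrt k-2}12^j/j!$ to $2^k\mathbb E\beta$, which is negligible.

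For the other reference spins, Chernoff bounds and (11) give
$$\mathbb P(|Y_0-1|>k^{-1/4})\le2e^{-ck^{0.4}},\quad\mathbb P(W>L/100)\le(C/L)^{L/100},\quad\mathbb P(W<m/4)\le e^{-mk^{0.8}/16}.$$
For the last bound, replace $\eta_l$ by $\min(\eta_l,k^{-0.8})$. This function is concave, so its mean under the mixture is at least its mean under $\nu^+$. The truncated sum therefore has mean at least $m/2$. Independence from $\beta$ proves both negligibility claims.

Let $P_0=\prod_{l\in A,\,l\ge3}(1-v_l\eta_l)\ge e^{-2W}$. The extension of $F^0/e$ is the probability of exactly one success in independent trials. Whatever the values of vertices 1 and 2, $F^0$ thus lies between $e(3/4)^2WP_0$ and $e$. Each $M^0_{ij}$ is a convex combination of such a value and $1$, which gives the first part of (15).

On $\mathcal T$ we have $\tilde v_l=v_l(1+O(k^{-1/4}))$ and $\prod_{l\ne j}(1-q_l)^{-1}=e(1+O(k^{-0.9}))$. Comparing term by term, $F/F^0=1+O(Lk^{-1/4})$. The weight of $F^0$ in $M^0_{ij}$ is either $0$ or $\beta$. In the latter case $\beta F^0\le C\beta M^0_{ij}$: use $M^0_{ij}\ge1/2$ if $\beta\le1/2$, and $M^0_{ij}\ge\beta F^0$ otherwise. The remaining error $3\chi$ is smaller than the stated bound. ∎

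### C. Estimates on the evidence

We first show that enough variables remain uncertain, even when the boundary is observed.

**Lemma 3.** *We have $m\ge c\,\zeta v_*^2\ge k^{-0.61}$ and $J\le Cs$.*

*Proof.* Take the input law $\nu^+$ and work on $\mathcal T_0$. Write $\ell_+=\max(\ell,0)$.

If the root is in $B$, then $z_0\ge1-3\chi$ and $z_1\le1+3\beta$, so $z_1\ell_+\le C\beta$. If it is in $A$, flipping it increases $F$ by at most $3\tilde v_1$, so $z_1-z_0\le C\beta v$. Distinguishing $z_1\le2z_0$ from $z_1>2z_0$, we find in all cases
$$z_1\min(\ell_+,L)\le C\beta\big(1+v\min(\ell_+,L)\big).$$
The left side is always at most $CL\|M-1\|$, so the exceptional events of Lemma 2 contribute negligibly. Summing the positive jumps of $S$ and using Markov's inequality gives
$$\mathbb P(S>L/20)\le C\gamma(1+v\Lambda)+o(1)\tag{16}$$
with $\Lambda=L$. If $m\ge k^{-0.61}$, then $\ell_+\le C(J+W)$ on $\mathcal T$ by (15), and (16) also holds with $\Lambda=J$.

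For active labels with $v\le c/(\gamma\Lambda)$, the right side of (16) is at most $1/2$. When $S\le L/20$, the posterior is at most $e^{S-n}\le k^{-0.8}$. For these labels, Bayes' rule then gives $\mathbb E[\eta^+;\eta^+\le k^{-0.8}]\ge p/2$. Summing over them,
$$m\ge c\,\zeta\min\big(1,1/(\gamma\Lambda)\big)^2.\tag{17}$$

With $\Lambda=L$ this gives $m\ge k^{-0.61}$, so we may take $\Lambda=J$. Then (17) implies $J\le C+s+2\ln J$, hence $J\le Cs$. Inserting this into (17) finishes the proof. ∎

Conversely, variables with $v\gg v_*$ have almost all passed the window.

**Lemma 4.** *There is an absolute $c_0>0$ such that $\mathbb P(S\le6L)\le Ce^{-c_0v/v_*}$ for every active root.*

*Proof.* We may assume $v>v_*$. Then $v_*=1/(\gamma s)$, and $s>4/\gamma_0$ is large.

Count the hyperedges at the root that have $B=\emptyset$ and no child that is both pinned and flipped. Given $x_{\rm root}=j$, this count is Poisson with some mean $a_j$. The hyperedges with $B=\emptyset$ have rate $\Gamma$. If the root is unflipped, each of them contains a flipped child, so $a_0\le\Gamma\zeta$. If the root is flipped, the probability that no child is flipped is at least $\mathbb E[\tilde v_1\prod_{l\ge2}(1-p_l)]\ge cv$. Thus $a_1\ge c\Gamma v$, and $a_0/a_1\le C\zeta s\le e^{-s/2}$.

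Put $\kappa=1/L$. By concavity, $\mathbb Ee^{-\kappa S}=\mathbb E[Z_0^\kappa Z_1^{1-\kappa}]$ can only increase if we observe nothing but this count. Hence
$$\mathbb Ee^{-\kappa S}\le\exp\big(a_0^\kappa a_1^{1-\kappa}-\kappa a_0-(1-\kappa)a_1\big)\le\exp\big(-a_1(1-\kappa-e^{-\kappa s/2})\big)\le e^{-a_1\kappa s/4}.$$
Since $a_1\kappa s\ge cv/v_*$, Markov's inequality concludes. ∎

### D. Averaging over the fields

Write $\langle\cdot\rangle$ for the uniform average over $n$ at fixed $(\tau,v)$; it is trivial for inert labels. Define weights and ranges by
$$\begin{aligned}\varphi_v&=e^{-c_0v/v_*}+k^{-1/7},&\mathcal Y_v&=[-L,L]&&\text{(active)},\\ \varphi_v&=k^{-1/7},&\mathcal Y_v&=[-1,L]&&\text{(inert)}.\end{aligned}$$
On $\mathcal T$, with $\rho_0,\rho_1$ computed from $M^0$ and $\xi=e^y$, let
$$f(y)=M^0_{11}\,\rho_1(1-\rho_0)+M^0_{10}\,e^y\rho_0^2,\qquad b=J+W+v'/m.$$

**Lemma 5.** *On $\mathcal T$ the following hold.*

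*(i) For all $y$, $K_M(e^y)\le C\beta f(y)$ and $\delta_{M^0}(e^y)\in\mathcal Y_{v'}$.*

*(ii) For $y\in\mathcal Y_v$, $\big\langle\mathbb E_Sf(n+y-S)\big\rangle\le C\,b\,\varphi_v/L$.*

*Proof.* (i) If $\rho_1\ge\rho_0$, then $\rho_1-\rho_0\le\rho_1(1-\rho_0)$, and symmetrically otherwise. So for any matrix
$$K_M(\xi)\le M_{11}\rho_1(1-\rho_0)+M_{10}\,\xi\rho_0^2.$$
With (15), this settles the case $\beta>1/4$. If $\beta\le1/4$, all entries are of order one and $\det M=O(\beta)$. Then $K_M\le C\beta^2\xi^2/(1+\xi)^3$, whereas $f\ge c\,\xi/(1+\xi)^2$.

Next, $|\delta_{M^0}|\le L$ by (15). If an inert child is in $B$, then $M^0_{0j}=1$. If it is in $A$, then $M^0_{1j}\le M^0_{0j}+e\beta k^{-2}$. In both cases
$$M^0_{1j}\le(1+(e-1)\beta)\,M^0_{0j},\tag{18}$$
so $\delta_{M^0}\ge-1$.

(ii) *The function $f$.* Direct integration gives
$$\int f\le M^0_{11}\Big(1+\ln_+\frac{M^0_{00}M^0_{11}}{M^0_{01}M^0_{10}}\Big)+\frac{M^0_{01}M^0_{10}}{M^0_{00}}.$$
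The first term is at most $C(J+W)$ by (15). If vertex 1 or 2 is in $B$, then $M^0_{00}=1$. Otherwise $M^0_{10}\le M^0_{00}+e\beta v'P_0$ and $M^0_{00}\ge e\beta WP_0$, so $M^0_{10}/M^0_{00}\le1+v'/W$.

Thus $\int f\le Cb$. Since $|f'|\le f$, the quantities $\sup f$, $\sup|f'|$ and $\sum_{n\in\mathbb Z}f(n+y)$ are all at most $Cb$. Also $f(y)\le ke^y$ by (15).

*Removing the dependence of $S$ on $n$.* Define $z^0_j=(1-\eta_2)M^0_{0j}+\eta_2M^0_{1j}$. Let $S^0$ be the sum of $\ln(z_1^0/z_0^0)$ over a Poisson process of intensity $\alpha k\,z^0_1\,\mathbb I_{\mathcal T}\,d\mathbb P$. Its law does not depend on $n$.

Couple the processes defining $S$ and $S^0$ at the smaller of their two intensities. On $\mathcal T$, both the densities and the matched jumps differ by at most $Ck^{-1/5}\beta$. Off $\mathcal T$, we use $z_1\min(|\ell|,1)\le C\|M-1\|$. By (13) and Lemma 2,
$$\mathbb E\min(|S-S^0|,1)\le C\Gamma k^{-1/5}+\text{negligible}\le k^{-1/6}.$$
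Replacing $S$ by $S^0$ in (ii) therefore costs at most $Cbk^{-1/6}$, which is within the claimed bound.

*Active root.* If $S^0>5L$, then $f(n+y-S^0)\le k^{-2}$. If $S^0\le5L$, the average over $n$ is at most $Cb/|I|$. By Lemma 4 and the coupling, the second case has probability at most $C\varphi_v$. As $|I|\ge cL$, the claim follows.

*Inert root.* Inequality (18) holds with rows and columns exchanged. It gives $\rho_i\le e/\xi$, hence $f(y)\le Ce^{-y}$. It also gives $z^0_1/z^0_0\le1+2\beta$, hence $\mathbb Ee^{S^0}\le e^{C\Gamma}$. For $y\ge-1$ we obtain
$$\mathbb Ef(n+y-S^0)\le Ce^{C\Gamma}/k\le k^{-1/2},$$
provided $\gamma_0$ is small. ∎

### E. Uniqueness of the solution

*Proof of Theorem 2.* Let $\Delta$ be the smallest number such that
$$\big\langle d_{(\tau,v,n)}(n+y)\big\rangle\le\Delta\,\varphi_v\qquad\text{for all }\tau,v\text{ and }y\in\mathcal Y_v.$$
It is finite by (5). Split (6) according to $\mathcal T$. By (14) and Lemmas 2 and 3, the event $\mathcal T^c$ contributes at most $\epsilon_kTe^{u/2}$, with $\epsilon_k$ negligible.

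On $\mathcal T$, equations (5) and (15) allow us to replace $\delta_M$ by $\delta_{M^0}$ at the cost of a factor $2$. We bound $K_M$ by $C\beta f$. The field $n'$ then appears only in $p'\,d_{\lambda'}(n'+\delta_{M^0})$.

By construction, $\mathbb P(\lambda')p'$ is constant in $n'$ at fixed $(\tau',v')$. Summing over $n'$ therefore gives at most $\Delta\varphi_{v'}\pi_{v'}/k$, where $\pi_{v'}=4/k$ for active labels and $\pi_{v'}=2$ for inert ones.

Now take $u=n+y$ with $y\in\mathcal Y_v$, and average over $n$ using Lemma 5(ii). Use also $\mathbb E[\beta b]\le C2^{-k}(J+v'/m)$. After division by $\varphi_v$ we obtain
$$\Delta\le C\gamma\zeta\sum_{v'}\pi_{v'}\varphi_{v'}\Big(J+\frac{v'}m\Big)\Delta+k^2\epsilon_kT.$$
Here $\sum\pi_{v'}\varphi_{v'}\le C$ and $\sum\pi_{v'}\varphi_{v'}v'\le C(v_*^2+k^{-1/7})\le Cv_*^2$. Lemma 3 gives $\zeta J\le C$ and $\zeta v_*^2/m\le C$. Hence
$$\Delta\le C\gamma\Delta+k^2\epsilon_kT.\tag{19}$$

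For general $u$, equations (7) and (15) give $K_M(\xi)\le C\beta\sqrt{k\xi}$ on $\mathcal T$. The same summation over $n'$ bounds the contribution of $\mathcal T$ to (6) by $C\Gamma\sqrt k\,\Delta\,e^{u/2}$. Therefore
$$T\le k\Delta+\epsilon_kT.\tag{20}$$

Choose $\gamma_0$ so that $C\gamma_0\le1/2$ in (19). Then $T\le(2k^3+1)\epsilon_kT$, which forces $T=0$ for large $k$. This holds for every $\theta$ and every $\Gamma\le\gamma_0L$, and the bias does not depend on $\alpha$. ∎

## VI. A matching upper bound at large $k$

**Theorem 3.** *For large $k$, every unmagnetized bias has $\alpha_{\rm dec}\le C\,2^k\ln k/k$.*

The proof counts tuples of solutions with prescribed overlaps, following Gamarnik and Sudan [17] and Bresler and Huang [18]. The tuples are supplied here by continuity in $\theta$.

*Proof.* Let $\alpha<\alpha_{\rm dec}$. Let $\bar\eta$ be the posterior probability that a spin equals $+1$, where the vertex has a random label and is itself pinned with probability $\theta$. Then $\mathbb E\bar\eta=1/2$. Let $\tilde{\mathbb P}$ be the law reweighted by $2\bar\eta$, and let $\Pi$ be a product of $k$ independent copies of $\bar\eta$.

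We claim that for some $\theta$, after exchanging the two colors if necessary,
$$\mathbb Eh(\bar\eta)\le4L/k,\qquad\tilde{\mathbb P}(\Pi\le50/k)\ge c.\tag{21}$$

Suppose first that $\mathbb Eh(\bar\eta)\ge4L/k$ at $\theta=0$. By continuity, equality holds at some $\theta$. We may assume that $\mathbb E[\bar\eta\ln(1/\bar\eta)]\ge2L/k$ there. Under $\tilde{\mathbb P}$, the variable $\min(\ln(1/\bar\eta),3L)$ then has mean at least $3L/k$. A sum of $k$ copies has mean at least $3L$, and variance at most $3L$ times its mean. By the Paley–Zygmund inequality it is at least $L$ with probability at least $2/9$.

Otherwise take $\theta=0$, so that $\bar\eta$ is the prior. Applying (1) to a hyperedge with $k$ equal labels shows that $\bar\eta\ge1/k$, since such a hyperedge must contain a spin $+1$. By Markov's inequality, $\min(\bar\eta,1-\bar\eta)\le50/k$ with probability at least $0.9$. As $\mathbb E\bar\eta=1/2$, we get $\mathbb P(\bar\eta\le50/k)\ge1/3$, and so $\tilde{\mathbb P}(\bar\eta\le50/k)\ge2/(3k)$. This proves (21).

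In the planted model with a fraction $\theta$ pinned, draw $k$ independent configurations from the posterior. They are all proper bicolorings. By $(*)$ for one and two vertices, the empirical law of their $k$ values at a vertex converges in probability to a law $\varrho$. This is the law of $k$ spins that, given $\bar\eta$, are independent and equal to $+1$ with probability $\bar\eta$. The number of spins $+1$ is a sufficient statistic for $\bar\eta$, so the entropy of $\varrho$ is at most
$$\ln(k+1)+k\,\mathbb Eh(\bar\eta)\le6L.$$

For a tuple with empirical law $\varrho$, a uniform hyperedge is monochromatic in at least one of the configurations with limiting probability at least
$$\mathbb E[1-(1-\Pi)^k]\ge\tfrac12\,\mathbb E\min(1,k\Pi)=2^{-k-1}\,\tilde{\mathbb E}\min(1/\Pi,k)\ge c\,k\,2^{-k}.$$
In the uniform ensemble, the expected number of tuples of proper bicolorings with empirical law close enough to $\varrho$ is thus at most $e^{N(7L-c\Gamma)}$.

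Such a tuple exists with planted probability tending to one. By Proposition 1(i), it exists with probability at least $e^{-o(N)}$ in the uniform ensemble. Hence $c\Gamma\le7L$. ∎

## VII. Discussion

The improvement of decimation anticipated in [11] does occur at the level of its threshold. A bias can remove the whole factor of order $\ln k$ between the decimation and clustering scales. No choice of the symmetric weights $\omega_j$ achieves this, because the positivity of a Fourier transform forces the feedback expressed by (10). Strong external fields remove that obstruction. Their price is entropy: the planted configurations lie at distance $O(N/k)$ from the reference configuration.

The results have three limitations.

- Proposition 1 gives accuracy $o(N)$ in relative entropy with respect to the planted law, and a subexponential success probability. Success with probability bounded away from zero remains open.
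- We study the replica symmetric solution given by the priors. We have not shown that it dominates (2) when the number of flipped vertices of each label is left free.
- Theorems 1 and 3 bound $\alpha_{\rm dec}$. They do not assert that the algorithm fails to find solutions above it.

Our constants are far from optimal. It would be interesting to know whether the best ratio $\alpha_{\rm dec}/\alpha_{\rm d}$ tends to one, and whether external fields are already useful at the small values of $k$ accessible to simulations.
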